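# Optimal error bounds from finitely many evaluations for mixed set-valued vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a gap function that uses $N$ evaluations of the operator can estimate the distance to the solution set of a mixed set-valued vector variational inequality on a fixed convex set in $\mathbf R^n$, $n\ge2$. Every scalarization of the operator is assumed to have compact convex values, to be $L$-Lipschitz in the Hausdorff metric, and to be $\mu$-strongly monotone in the relaxed sense, with $\kappa=L/\mu>1$. The least worst-case relative error is $\sqrt{\kappa^2-1}\,N^{-1/(n-1)}$, up to absolute constants, for both deterministic and randomized gap functions. If there is no constraint and no mixed term, and the operator values have dimension at most $d\ge1$, the optimal exponent for fixed $n$ and $\kappa$ is $1/\min\{d,n-1\}$. With a mixed term it is $1/(n-1)$ already for segment values, and for two single-valued criteria. The exponent $1/(n-1)$ is also exact for inverse quasi-variational inequalities whose scalarizations all satisfy a coupled monotonicity condition and a projection condition.

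**MSC:** 49J40; 47H04; 65Y20; 90C33

**Keywords:** Mixed set-valued vector variational inequality; Gap function; Error bounds; Relaxed one-sided Lipschitz mapping; Oracle complexity

## 1 Introduction

Residual error bounds for strongly monotone variational inequalities go back to Pang [1]. Solodov [2] treated mixed problems, and Pham and Bui [3] studied both upper and lower bounds. Aussel et al. [4] considered inverse quasi-variational inequalities, and Wang et al. [5] their vector mixed version. In 2020, Chang et al. [6] added a Hausdorff Lipschitz set-valued mapping and stated error bounds for the residual, regularized and D-gap functions. Each of these functions is computed from one value of the set-valued mapping.

A monotone mapping that is Hausdorff continuous is single-valued. A set-valued theory therefore needs a weaker form of monotonicity, and the standard one is Donchev's relaxed one-sided Lipschitz condition [7]. Under it, Beyn and Rieger [8] and Rieger and Weth [9] obtained solvability, an error bound and an iterative method for inclusions. Vlatakis-Gkaragkounis and Xiong [10] recently studied the complexity of Nadler's fixed point theorem [11]. These works concern finding some solution. An error bound concerns the nearest one.

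This paper asks how far bounds such as those of [6] can be improved if the gap function may be arbitrary and may evaluate the operator at $N$ points. Let $E_N$ be the infimum of the $t$ for which one can guarantee
$$\varphi(x)\le \operatorname{dist}(x,S)\le(1+t)\varphi(x),$$
where $S$ is the solution set. Under the convexity, Lipschitz and relaxed monotonicity assumptions of Section 2, we prove the following for $n\ge2$ and $\kappa>1$.

* For every number of criteria and every $N\ge 1$ (Theorem 4.1),
$$\tfrac1{160}\sqrt{\kappa^2-1}\,N^{-1/(n-1)}\le E_N\le224\sqrt{\kappa^2-1}\,N^{-1/(n-1)}.$$
* The exponent is unchanged for segment values, and for two single-valued criteria (Theorem 5.1).
* Without constraints and mixed terms, values of dimension at most $d\geq1$ give the exponent $1/\min\{d,n-1\}$ (Theorem 5.2). Thus a mixed term can worsen the rate, although it is convex and completely known.

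Theorem 6.1 extends the exponent $1/(n-1)$ to inverse quasi-variational inequalities, under hypotheses on all scalarizations. We know of no earlier determination of these rates.

Several ingredients are borrowed. Hiding a bump is the classical lower-bound method for Lipschitz optimization [12], and our branch-and-bound count is of the type in [13]. The exponent $n-1$ is familiar from the computation of topological degrees and Brouwer fixed points [14, 15]. Wildly behaved minimizer paths of convex functions appear in [16], and gap functions minimized over a simplex of weights in [17].

## 2 Preliminaries

Throughout, $n\ge2$, $\mathfrak H$ is the Hausdorff distance, $B(x,r)$ is a closed ball, $\iota_\Omega$ is the indicator function of $\Omega$, and $\Delta$ is the unit simplex of $\mathbf R^m$.

Let $F$ and $\Omega$ be set-valued mappings on $\mathbf R^n$ with nonempty closed convex values. Let $Q_i,h:\mathbf R^n\to\mathbf R^n$, and let $f_i:\mathbf R^n\to\mathbf R$ be convex. The problem of [6], with the feasibility condition used in its proofs, is to find $x$ and $u\in F(x)$ such that $h(x)\in\Omega(x)$ and
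$$\big(\langle Q_i(u),y-h(x)\rangle+f_i(y)-f_i(h(x))\big)_{i=1}^m\notin-\operatorname{int}\mathbf R^m_+,\quad\forall y\in\Omega(x).\tag{2.1}$$
Let $S$ be the set of such $x$. For $\lambda\in\Delta$ put $f_\lambda=\sum\lambda_if_i$ and
$$T(x)=\{(Q_1(u),\dots,Q_m(u)):u\in F(x)\},\qquad T_\lambda(x)=\Big\{\sum\lambda_iQ_i(u):u\in F(x)\Big\}.$$
The components in (2.1) are convex in $y$. By the theorem of the alternative [18], they are never all negative on $\Omega(x)$ exactly when some convex combination of them is nonnegative there. Hence
$$S=\bigcup_{\lambda\in\Delta}S_\lambda,\qquad S_\lambda=\{x:0\in T_\lambda(x)+\partial(f_\lambda+\iota_{\Omega(x)})(h(x))\}.\tag{2.2}$$
**Until Section 6, $h$ is the identity and $\Omega$ is a fixed set.**

**Definition 2.1** A mapping $A$ with nonempty compact convex values is *admissible* if, for all $x,y$,

* (A1) $\mathfrak H(A(x),A(y))\le L\|x-y\|$;
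* (A2) for every $u\in A(x)$ there is $v\in A(y)$ with $\langle v-u,y-x\rangle\ge\mu\|y-x\|^2$.

Condition (A2) says that $-A$ is relaxed one-sided Lipschitz with constant $-\mu$. Requiring it for all $v$ would make $A$ single-valued. Indeed, for $u,u'\in A(x)$ take $y=x+\varepsilon(u-u')$ and $v\to u'$ as $\varepsilon\downarrow0$; this gives $\|u-u'\|^2\le0$.

Dividing $Q_i$ and $f_i$ by $\mu$, we assume $\mu=1$ and $L=\kappa>1$. We write
$$\gamma=\sqrt{\kappa^2-1},\qquad\theta=\frac{\kappa-1}{\kappa+1}.$$
Let $\mathcal P=\mathcal P(n,m,\kappa)$ be the class of problems for which every $T_\lambda$ is admissible. The sets $T_\lambda(x)$ are convex, for example, when the $Q_i$ are affine or $F$ is single-valued. No common solution of the criteria is assumed.

**Definition 2.2** An *$N$-point gap function with error $t$* on a class $\mathcal C$ is a procedure that is given $h,\Omega,f_1,\dots,f_m$ and a point $x_0$. It obtains the whole set $T(x)$ at no more than $N$ adaptively chosen points $x$. It returns a number $\varphi$ such that, for every problem in $\mathcal C$,
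$$\varphi\le\delta\le(1+t)\varphi,\qquad\text{where }\delta=\operatorname{dist}(x_0,S).\tag{2.3}$$
A randomized procedure must satisfy (2.3) with probability at least $2/3$ on each problem. The infimum of the attainable errors is $E_N(\mathcal C)$.

Only evaluations are counted; all other computation is free. Our upper bounds are deterministic and our lower bounds allow randomization, so every result holds for both versions of $E_N$.

**Lemma 2.3** *Let $A$ have nonempty compact convex values, and put $\sigma(x,p)=\max_{u\in A(x)}\langle u,p\rangle$. Then $A$ is admissible if and only if, for every unit vector $p$, the function $\sigma(\cdot,p)$ is Lipschitz and its gradient $\xi$ satisfies*
$$\|\xi\|\le\kappa,\qquad\langle\xi,p\rangle\ge1\qquad\text{almost everywhere.}$$
*In this case $A-I$ is $\gamma$-Lipschitz and $I-\rho A$ is $q_\rho$-Lipschitz for $\mathfrak H$, where $\rho>0$ and $q_\rho^2=1-2\rho+\rho^2\kappa^2$.*

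*Proof* Condition (A1) says that each $\sigma(\cdot,p)$ is $\kappa$-Lipschitz. Condition (A2) says that $\sigma(x+rp,p)\ge\sigma(x,p)+r$ for $r>0$. Differentiation gives the gradient inequalities, and mollification gives the converse.

The support functions of $A-I$ at $p$ and of $I-\rho A$ at $-p$ have gradients $\xi-p$ and $\rho\xi-p$. Their norms are at most $\gamma$ and $q_\rho$. □

**Lemma 2.4** *Suppose that problems $P_0,\dots,P_M\in\mathcal C$ have the same $h,\Omega,f_i$ and $x_0$. For $j\ge1$, let the mapping $T$ of $P_j$ agree with that of $P_0$ outside a closed set $U_j$, where the $U_j$ are pairwise disjoint. Suppose that the distances satisfy $\delta_0\ge1$ and $\delta_j\le1/(1+t)$ for $j\ge1$. If $M>3N$, then $E_N(\mathcal C)\ge t$.*

*Proof* Run a procedure with error $t'<t$ on $P_0$. For some $j$, it evaluates in $U_j$ with probability at most $N/M<1/3$. When it does not, it returns the same number on $P_j$ with the same random choices. No number is correct for both problems, because $\delta_0/(1+t')>\delta_j$. So the probability of success on $P_j$ is less than $1/3+1/3$, a contradiction. □

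We shall also use a packing fact. A ball of radius $r$ in $\mathbf R^d$ contains at least $(r/\eta)^d$ points at mutual distances greater than $\eta$, since the $\eta$-balls around a maximal such set cover it.

## 3 The residual gap function

Let $A$ be admissible and let $g$ be proper, closed and convex. Put
$$Z(A)=\{x:0\in A(x)+\partial g(x)\},\qquad J=(I+\rho\partial g)^{-1}.$$
For $g=f_\lambda+\iota_\Omega$, the mapping $J$ is the generalized $f$-projection used in [6], and $Z(T_\lambda)=S_\lambda$. For $g=0$, part (i) below is contained in [8].

**Lemma 3.1** (i) *If $w\in A(x)+\partial g(x)$, then $\operatorname{dist}(x,Z(A))\le\|w\|$. In particular, $Z(A)\ne\emptyset$.*

(ii) *For $\rho=1/(1+\gamma)$, the residual $r(x)=\min_{u\in A(x)}\|x-J(x-\rho u)\|$ satisfies*
$$\frac{1+\gamma}{1+3\gamma}\,r(x)\le\operatorname{dist}(x,Z(A))\le(1+2\gamma)\,r(x).$$

*Proof* (i) For small $\rho$, Lemma 2.3 shows that $\Phi=(I-\rho A)\circ J$ is a set-valued contraction with constant $q_\rho<1$. If $z\in\Phi(z)$, then $Jz\in Z(A)$.

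Write $w=u+\xi$ with $u\in A(x)$ and $\xi\in\partial g(x)$, and put $z_0=x+\rho\xi$. Then $Jz_0=x$ and $\operatorname{dist}(z_0,\Phi(z_0))\le\rho\|w\|$. Following Nadler [11], let $z_{k+1}$ be the point of $\Phi(z_k)$ nearest to $z_k$. Each step is at most $q_\rho$ times the previous one. So $z_k$ converges to a fixed point within distance $\rho\|w\|/(1-q_\rho)$ of $z_0$. Since $J$ is nonexpansive and $\rho/(1-q_\rho)\to1$ as $\rho\downarrow0$, (i) follows.

(ii) Let $u$ attain $r(x)$ and put $z=J(x-\rho u)$. Choose $v\in A(z)$ with $\|(v-z)-(u-x)\|\le\gamma r(x)$. Then $A(z)+\partial g(z)$ contains
$$v+\frac{x-z}\rho-u=\gamma(x-z)+(v-z)-(u-x),$$
whose norm is at most $2\gamma r(x)$. Part (i) gives the upper bound.

For the lower bound, let $\bar x\in Z(A)$, so that $\bar x=J(\bar x-\rho\bar u)$ for some $\bar u\in A(\bar x)$. Choose $u\in A(x)$ with $\|(u-x)-(\bar u-\bar x)\|\le\gamma\|x-\bar x\|$. Then
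$$r(x)\le\|x-\bar x\|+\|x-\bar x-\rho(u-\bar u)\|\le(2-\rho+\rho\gamma)\|x-\bar x\|=\frac{1+3\gamma}{1+\gamma}\|x-\bar x\|.\qquad\square$$

Take the infimum over $\lambda$ in (ii), and use $(1+2\gamma)(1+3\gamma)\le(1+\gamma)(1+6\gamma)$. This gives the following.

**Corollary 3.2** *For a problem in $\mathcal P$, the set $T(x_0)$ determines a number $a$ with $a\le\delta\le(1+6\gamma)a$.*

The next lemma allows us to sample a sphere instead of a ball.

**Lemma 3.3** *Let $A,A'$ be admissible and let $B=B(x_0,D)$. Suppose that $\mathfrak H(A(x),A'(x))\le\varepsilon$ for all $x\in\partial B$. If $Z(A)$ meets $B$, then $\operatorname{dist}(x_0,Z(A'))\le D+\varepsilon$.*

*Proof* Take $\bar x\in B$ and $\bar u\in A(\bar x)$ with $-\bar u\in\partial g(\bar x)$. Define
$$\Gamma(x)=\begin{cases}A'(x)+B(0,\varepsilon),&x\in B,\\ \{v\in A(x):\langle v-\bar u,x-\bar x\rangle\ge\|x-\bar x\|^2\},&x\notin B.\end{cases}$$
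The values are nonempty, compact and convex, and $\Gamma$ is bounded on bounded sets. Its graph is closed, because $A(x)\subset\Gamma(x)$ on $\partial B$.

Let $B'=B(x_0,D+1)$ and $\hat g=g+\iota_{B'}$. Apply Kakutani's theorem to
$$(x,v)\mapsto\{(I+\partial\hat g)^{-1}(x-v)\}\times\Gamma(x)$$
on the product of $B'$ and a large ball. We obtain $x\in B'$ and $v\in\Gamma(x)$ with $-v\in\partial\hat g(x)$.

Also $-\bar u\in\partial\hat g(\bar x)$, so monotonicity of $\partial\hat g$ gives $\langle v-\bar u,x-\bar x\rangle\le0$. By the definition of $\Gamma$, this forces $x\in B$. Thus $x$ is interior to $B'$, and $-v\in\partial g(x)$. As $v$ is within $\varepsilon$ of $A'(x)$, Lemma 3.1(i) gives $\operatorname{dist}(x,Z(A'))\le\varepsilon$. □

## 4 The N-point gap functions

**Theorem 4.1** *For all $n\ge2$, $m\ge1$, $\kappa>1$ and $N\ge1$,*
$$\frac{\gamma}{160}\,N^{-1/(n-1)}\le E_N(\mathcal P)\le224\,\gamma\,N^{-1/(n-1)}.$$
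*The lower bound holds even for $\Omega=\mathbf R^n$, $Q_1=\dots=Q_m=I$ and $f_1=\dots=f_m$.*

*Proof* Put $\nu=N^{1/(n-1)}$.

**Upper bound.** Call a problem in $\mathcal P$ *consistent* if it has the given data and agrees with all evaluations made so far. Put $t_j=6\gamma(3/4)^j$. We maintain a number $a$ such that, after $j$ stages, every consistent problem satisfies
$$a\le\delta\le(1+t_j)a.\tag{4.1}$$
Corollary 3.2 gives this for $j=0$. If $a=0$, we return $0$.

Otherwise, given (4.1), put
$$D=\frac{1+t_j}{1+t_{j+1}}\,a,\qquad\eta_j=\frac{t_j}{4\gamma}=\frac32\Big(\frac34\Big)^j,$$
and evaluate $T$ on an $\eta_jD$-net of $\partial B(x_0,D)$. There are two cases.

If every consistent problem now has $\delta\ge D$, replace $a$ by $D$. Then (4.1) holds for $j+1$.

If some consistent problem has $\delta<D$, then one of its sets $S_\lambda$ meets $B(x_0,D)$. Let $T'$ belong to any consistent problem. The mappings $T_\lambda-I$ and $T'_\lambda-I$ are $\gamma$-Lipschitz and agree on the net. Hence $\mathfrak H(T_\lambda(x),T'_\lambda(x))\le2\gamma\eta_jD=t_jD/2$ on the sphere. Lemma 3.3 and the inequality $(1+t)(1+t/2)\le(1+3t/4)^2$ give
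$$\delta'\le(1+t_j/2)D\le(1+t_{j+1})a.$$
So (4.1) holds for $j+1$ with the same $a$.

It remains to count evaluations. For $\eta\le2$, a maximal $\eta$-separated subset of the unit sphere is an $\eta$-net. By comparison of volumes, its size is at most
$$\frac{(1+\eta/2)^n-(1-\eta/2)^n}{(\eta/2)^n}\le2n(1+2/\eta)^{n-1}\le(4+8/\eta)^{n-1}.$$
Since $4+8/\eta_j\le\frac{28}3(4/3)^j$, the initial evaluation and $k$ stages cost at most
$$\Big(1+\frac{28}3\sum_{j<k}(4/3)^j\Big)^{n-1}\le\big(28(4/3)^k\big)^{n-1}.$$
If $\nu\ge28$, take the largest $k$ with $28(4/3)^k\le\nu$ and return $a$. Then $t_k\le224\gamma/\nu$. If $\nu<28$, this inequality already holds for $k=0$.

**Lower bound.** Write $x=(y,z)\in\mathbf R^{n-1}\times\mathbf R$ and take $x_0=0$. Fix a smooth concave function $s:\mathbf R^{n-1}\to\mathbf R$ such that
$$s(y)\ge\sqrt{1-\|y\|^2}\quad\text{for }\|y\|\le1,\qquad\text{with equality for }\|y\|\le\tfrac12.$$
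For instance, take $s(y)=\psi(\|y\|^2)$, where $\psi(r)=\sqrt{1-r}$ for $r\le1/4$ and the second derivative of $\sqrt{1-r}$ is smoothly cut off on $[1/4,1/2]$.

For $t>0$ put $\tau=1/(1+t)$. For $\|y\|\le\tau/2$ put $\zeta(y)=\sqrt{\tau^2-\|y\|^2}$. Then
$$0<s(y)-\zeta(y)=\frac{1-\tau^2}{s(y)+\zeta(y)}\le\frac2{\sqrt3}(1-\tau).\tag{4.2}$$
Now set
$$t=\frac\gamma{160\nu},\qquad\alpha=\min\Big\{2,\sqrt{1+\gamma^2/2}\Big\},\qquad\beta=\frac\gamma2,\qquad H=5(1-\tau).$$
Note that $\alpha>1$ and $\alpha^2+\beta^2<\kappa^2$. Choose $y_1,\dots,y_M$ of norm at most $\tau/2$, at mutual distances greater than $2H/\beta$, with
$$M\ge\Big(\frac{\tau\beta}{4H}\Big)^{n-1}=\Big(\frac\gamma{40t}\Big)^{n-1}=4^{n-1}N>3N.$$
Put $b_0=0$ and $b_j(y)=(H-\beta\|y-y_j\|)_+$ for $j\ge1$. These functions have disjoint supports. For a large $R$, let $K=B(-Re_n,R)$ and define
$$C_j(y)=\operatorname{conv}\big(K\cup\{b_j(y)e_n\}\big),\qquad F_j(x)=\alpha x+C_j(y),$$
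$$f(x)=\alpha\Big(\tfrac12\big(z+2-2s(y)\big)_+^2-2z\Big).$$
The function $f$ is convex and $C^1$. Let $P_j$ be the problem with $F=F_j$, $Q_i=I$, $f_i=f$ and $\Omega=\mathbf R^n$. It agrees with $P_0$ outside $\operatorname{supp}b_j\times\mathbf R$.

We check that $F_j$ is admissible. For a unit vector $p$, its support function is
$$\alpha\langle x,p\rangle+\max\{R(1-p_n),\,b_j(y)p_n\}.$$
If $R(1-p_n)\ge H$, the maximum is constant in $x$, and the gradient is $\alpha p$. Otherwise the component of $p$ orthogonal to $e_n$ has norm at most $\sqrt{2H/R}$. The gradient is then $\alpha p+w$ with $w\perp e_n$ and $\|w\|\le\beta$, so $|\langle w,p\rangle|\le\beta\sqrt{2H/R}$. In both cases the inequalities of Lemma 2.3 hold once $R$ is large.

Finally we compare the distances. Put $V(x)=\alpha x+\nabla f(x)$. A point $x$ solves $P_j$ exactly when $-V(x)\in C_j(y)$, and the last coordinate of $V$ is
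$$V_n(x)=\alpha\max\{2(z-s(y)),\,z-2\}.$$
In the open unit ball we have $-V_n>0$, whereas $C_0=K\subset\{u:u_n\le0\}$. Hence $\delta_0\ge1$.

The point $x^j=(y_j,\zeta(y_j))$ has norm $\tau$, and (4.2) gives
$$-V_n(x^j)\le\frac8{\sqrt3}(1-\tau)<H.$$
As $R\to\infty$, the sets $C_j(y_j)=\operatorname{conv}(K\cup\{He_n\})$ increase, and their union contains $\{u:u_n<H\}$. So for large $R$ the point $x^j$ solves $P_j$ for each $j\ge1$, and $\delta_j\le\tau$. Lemma 2.4 gives $E_N\ge t$. □

**Remark 4.2** The examples satisfy the stated hypotheses of [6, Theorem 3.2], including the existence of a common solution. By Corollary 3.2, the scaled residual has error $6\gamma$. Reducing this error by a factor $c\ge1$ requires at least $(c/960)^{n-1}$ evaluations, whichever gap functions are computed from them.

**Remark 4.3** Approximating one solution is much cheaper. With $\rho=\kappa^{-2}$, the iteration in Lemma 3.1 uses one evaluation per step and converges at the rate $\sqrt{1-\kappa^{-2}}$ in every dimension.

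## 5 The problems of low rank

The *rank* of a problem is the maximum over $x$ of the dimension of
$$W(x)=\operatorname{conv}\{Q_i(u):1\le i\le m,\ u\in F(x)\}.$$
For $Q_i=I$ it is the largest dimension of a value of $F$. For single-valued $F$ it is at most $m-1$.

In the examples of the next theorem, the solutions near $x_0$ form only a curve. The mixed term leads this curve through many prescribed points of a sphere.

**Theorem 5.1** *Let $\mathcal C\subset\mathcal P$ consist of the problems with $\Omega=\mathbf R^n$ in which either*

(a) *$Q_i=I$ and the values of $F$ are translates of one segment, or*

(b) *$F$ is single-valued and the $Q_i$ are translations, where $m=2$.*

*For each of these two classes,*
$$\frac\theta{40}\,N^{-1/(n-1)}\le E_N(\mathcal C)\le224\,\gamma\,N^{-1/(n-1)}.$$

*Proof* The upper bound is Theorem 4.1. For the lower bound, keep $x_0=0$ and the notation $\nu,s,\tau,\zeta$, but now take
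$$t=\frac\theta{40\nu},\qquad\alpha=\frac{\kappa+1}2,\qquad\beta=\frac{\kappa-1}2=\theta\alpha.$$
Choose $y_1,\dots,y_M$ of norm at most $\tau/2$, at mutual distances greater than $5(1-\tau)/\theta$, with $M\ge(\theta/(10t))^{n-1}>3N$. After a small perturbation, their first coordinates are distinct. Put $b_0=0$ and
$$b_j(y)=\big(2\alpha(s(y_j)-\zeta(y_j))-\beta\|y-y_j\|\big)_+.$$
By (4.2), the supports have radii less than $\frac52(1-\tau)/\theta$, so they are disjoint. The mappings $G_j(x)=\alpha x+b_j(y)e_n$ are $\kappa$-Lipschitz and $1$-strongly monotone, because $\alpha+\beta=\kappa$ and $\alpha-\beta=1$.

By interpolation, there is a polynomial curve $\pi:\mathbf R\to\mathbf R^{n-1}$ through all the $y_j$ whose first coordinate is $\pi_1(r)=r$. The smooth curve $c(r)=(\pi(r),s(\pi(r)))$ avoids the open unit ball. On $B(0,2)$ define
$$f(x)=\alpha\Big(\tfrac12\|x-2c(x_1)\|^2+\Lambda x_1^2\Big).$$
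Its second derivative in a direction $w$ is $\alpha$ times
$$\|w-2w_1c'(x_1)\|^2+2\big(\Lambda-\langle x-2c(x_1),c''(x_1)\rangle\big)w_1^2.$$
This is nonnegative on $B(0,2)$ when $\Lambda$ is large. Extend $f$ to a finite convex function on $\mathbf R^n$ by taking the supremum of its tangent affine functions. Set every $f_i=f$.

In case (a), take $F_j(x)=G_j(x)+[-R,R]e_1$. In case (b), take $F_j=G_j$ and $Q_{1,2}(u)=u\pm Re_1$. These problems lie in $\mathcal P$. By (2.2), in either case a point of $B(0,1)$ is a solution exactly when $G_j(x)+\nabla f(x)\in[-R,R]e_1$.

Modulo multiples of $e_1$, this vector equals $2\alpha(x-c(x_1))+b_j(y)e_n$. For large $R$, the solutions in $B(0,1)$ are therefore its points with
$$x=c(x_1)-\frac{b_j(y)}{2\alpha}\,e_n.$$
For $j=0$ this gives $\delta_0\ge1$. For $j\ge1$, the point $(y_j,\zeta(y_j))$ satisfies the equation, so $\delta_j\le\tau$. Now apply Lemma 2.4. □

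Without constraints and mixed terms, the rank determines the exponent.

**Theorem 5.2** *Let $\mathcal U_d\subset\mathcal P$ consist of the problems of rank at most $d$ with $\Omega=\mathbf R^n$ and all $f_i=0$. For $1\le d\le n$ and $d_*=\min\{d,n-1\}$,*
$$\frac{\theta^2}{128}\,N^{-1/d_*}\le E_N(\mathcal U_d)\le C\,N^{-1/d_*}.$$
*Moreover, $E_N(\mathcal U_0)\le Ce^{-N/C}$. Here $C$ depends only on $n$ and $\kappa$. If $m\ge d_*+1$, the lower bound holds even for single-valued $F$.*

*Proof* For $d=n$, the upper bound follows from Theorem 4.1 and the lower bound from the case $d=n-1$. So let $d\le n-1$. The constant $C$ may change from line to line.

**Upper bound.** We first bound the size of $S$. The support function of $W$ is the maximum of those of the $m$ admissible mappings $Q_i\circ F$, so $W$ is admissible. Also $0\in W(x)$ for $x\in S$. For such $x$, the set $W(x)$ therefore lies in a $d$-dimensional linear subspace $X_x$.

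Take $\rho=\kappa^{-2}$ and $q=q_\rho<1$. For $x,x'\in S$ we have $x'\in(I-\rho W)(x')$ and $(I-\rho W)(x)\subset x+X_x$. By Lemma 2.3,
$$\operatorname{dist}(x'-x,X_x)\le q\|x'-x\|.\tag{5.1}$$
Choose finitely many orthogonal projections $\Pi_l$ of rank $d$ such that every orthogonal projection of rank $d$ is within $(1-q)/2$ of one of them in operator norm. Partition $S$ by assigning to $x$ an index $l$ for which $\Pi_l$ is this close to the projection onto $X_x$. For $x,x'$ in part $l$, (5.1) gives
$$\|\Pi_l(x'-x)\|\ge\tfrac12(1-q)\|x'-x\|.$$
Packing in the range of each $\Pi_l$ now shows that, for $0<\eta\le r$,
$$S\cap B(x_0,r)\ \text{ is covered by at most }C(r/\eta)^d\text{ balls of radius }\eta.\tag{5.2}$$

Put $r_0(x)=\inf_\lambda\operatorname{dist}(0,T_\lambda(x))$. By (A1) and Lemma 3.1(i),
$$r_0(x)/\kappa\le\operatorname{dist}(x,S)\le r_0(x).$$
Let $D=r_0(x_0)$, which we may assume positive. Start with the cube of side $2D$ centred at $x_0$. At level $j$ the cubes have half-diagonal $\eta_j=\sqrt nD2^{-j}$. Evaluate $T$ at their centres, and keep the cubes whose centres satisfy $r_0\le\kappa\eta_j$. Divide each kept cube into $2^n$ equal cubes to form the next level.

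At every level, some kept cube contains a point of the closure of $S$ nearest to $x_0$. Every kept centre is within $\kappa\eta_j$ of $S$. By (5.2), at most $C2^{jd}$ cubes are kept at level $j$. The least distance $a_j$ from $x_0$ to a kept centre satisfies
$$|a_j-\delta|\le\kappa\eta_j\le\varepsilon_j\delta,\qquad\varepsilon_j=\kappa^2\sqrt n\,2^{-j}.$$
When $\varepsilon_j\le1/2$, the output $a_j/(1+\varepsilon_j)$ has error at most $4\varepsilon_j$. Reaching level $j$ costs at most $C2^{jd}$ evaluations if $d\ge1$, and at most $C(j+1)$ if $d=0$. This proves both upper bounds for large $N$. Corollary 3.2 covers the remaining $N$ after enlarging $C$.

**Lower bound.** Let $d\ge1$ and $x_0=0$, and let $y$ now denote the first $d$ coordinates of $x$. Put $H=\theta^2/(64N^{1/d})$. Choose $y_1,\dots,y_M\in\mathbf R^d$ of norm at most $\theta/4$, at mutual distances greater than $4H/\theta$, with $M\ge(\theta^2/(16H))^d>3N$. Define
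$$\psi_0(y)=\sqrt{1-\min\{\|y\|,\theta/4\}^2},\qquad\psi_j(y)=\psi_0(y)-\big(H-\tfrac\theta2\|y-y_j\|\big)_+.$$
These functions are $\theta$-Lipschitz, and the differences $\psi_j-\psi_0$ have disjoint supports. With $\alpha=(\kappa+1)/2$, the mappings $G_j(x)=\alpha(x-\psi_j(y)e_n)$ are $\kappa$-Lipschitz and $1$-strongly monotone.

Let $\Sigma$ be a $d$-simplex in $\mathbf R^d\times\{0\}$ containing the ball of radius $\alpha$ about the origin of that subspace. Take $F_j=G_j+\Sigma$ and $Q_i=I$. If $m\ge d+1$, we may instead take $F_j=G_j$ and let the $Q_i$ run through the translations by the vertices of $\Sigma$. In either case the problems lie in $\mathcal U_d$, and their solutions are the points $(y,0,\psi_j(y))$ with $(-\alpha y,0)\in\Sigma$. Hence $\delta_0\ge1$ and
$$\delta_j^2\le1-2H\psi_0(y_j)+H^2\le1-H\le(1+H/2)^{-2}.$$
Lemma 2.4 gives $E_N\ge H/2$. □

## 6 The inverse quasi-variational case

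We now allow general $h$ and $\Omega(\cdot)$ in (2.1), and we drop the normalization $\mu=1$. Fix positive constants $\mu,L,\ell,\rho$ and $\omega\ge0$ such that
$$L\ell>\mu,\qquad c:=\frac{\rho\mu}{\ell+\rho L}-\omega>0.$$
The second inequality has the form of the parameter restriction in [6, Theorem 3.2]. Write $J^\lambda_x=(I+\rho\partial(f_\lambda+\iota_{\Omega(x)}))^{-1}$. Let $\mathcal Q$ be the class of problems in which $h$ is $\ell$-Lipschitz and, for every $\lambda\in\Delta$:

* (B1) $T_\lambda$ has nonempty compact convex values, and for all $x,y$ and $u\in T_\lambda(x)$ there is $v\in T_\lambda(y)$ with
$$\|v-u\|\le L\|y-x\|,\qquad\langle v-u,h(y)-h(x)\rangle\ge\mu\|y-x\|^2;$$
* (B2) $\|J^\lambda_xz-J^\lambda_yz\|\le\omega\|x-y\|$ for all $x,y,z$.

We call such a $v$ a *partner* of $(x,u)$ at $y$. The proof of [6, Theorem 3.2] uses inequalities of these two kinds for the individual criteria. We require them for all weights, and (B2) for all $z$.

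**Theorem 6.1** *With $\Theta=(\ell+\rho L+\omega)/c$, for all $n\ge2$ and $m,N\ge1$,*
$$\frac{L\ell-\mu}{40(L\ell+\mu)}\,N^{-1/(n-1)}\le E_N(\mathcal Q)\le224\,\Theta\,N^{-1/(n-1)}.$$

*Proof* For the lower bound, use the examples of Theorem 5.1(a) with $\kappa=L\ell/\mu$. Take $h=\ell I$, multiply $F_j$ by $\mu/\ell$, and replace $f$ by $\mu f(\cdot/\ell)$. The solution sets do not change. Condition (B1) holds by using the same point of the segment at $x$ and at $y$, and (B2) is trivial.

For the upper bound, fix $\lambda$ and put
$$\mathcal R(x,u)=h(x)-J^\lambda_x(h(x)-\rho u).$$
This mapping is continuous, and $x\in S_\lambda$ exactly when $\mathcal R(x,u)=0$ for some $u\in T_\lambda(x)$.

Let $v$ be a partner of $(x,u)$ at $y\ne x$. Put $a=h(y)-h(x)$, $b=\rho(v-u)$ and
$$w=a-J^\lambda_x(h(y)-\rho v)+J^\lambda_x(h(x)-\rho u).$$
Firm nonexpansiveness gives $\langle a-w,w-b\rangle\ge0$, and hence
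$$\langle w,a+b\rangle\ge\|w\|^2+\rho\mu\|y-x\|^2.$$
Also $\|a+b\|\le(\ell+\rho L)\|y-x\|$. By (B2), $\mathcal R(y,v)-\mathcal R(x,u)$ differs from $w$ by at most $\omega\|y-x\|$. Therefore
$$c\|y-x\|\le\Big\langle\mathcal R(y,v)-\mathcal R(x,u),\frac{a+b}{\|a+b\|}\Big\rangle\le\|\mathcal R(y,v)-\mathcal R(x,u)\|\le c\,\Theta\|y-x\|.\tag{6.1}$$

*Claim.* Let $B$ be a closed ball containing $B(x,\|\mathcal R(x,u)\|/c)$. Let $\Gamma$ be a locally bounded mapping with closed graph and nonempty convex values. Suppose that for $y\notin B$ the set $\Gamma(y)$ consists of partners of $(x,u)$. Then $\mathcal R(y,v)=0$ for some $y\in B$ and $v\in\Gamma(y)$.

To prove this, note that for $y\notin B$ and $v\in\Gamma(y)$, (6.1) and (B1) give
$$\langle\mathcal R(y,v),a+b\rangle>0,\qquad\langle a,a+b\rangle>0.\tag{6.2}$$
Take a closed ball $B'$ with $B$ in its interior. By Cellina's approximate selection theorem [19], there are continuous mappings $v_k$ on $B'$ whose graphs lie within $1/k$ of the graph of $\Gamma|_{B'}$. By compactness, (6.2) holds on $\partial B'$ with $v=v_k(y)$ when $k$ is large.

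On $\partial B'$, the field $\mathcal R(y,v_k(y))$ is then homotopic without zeros to $a+b$, and thence to $a=h(y)-h(x)$. The last field has degree $\pm1$, because $h$ is continuous and, by (B1), injective. So $\mathcal R(y,v_k(y))$ has a zero in $B'$. A limit point gives a zero with $v\in\Gamma(y)$, and (6.2) forces $y\in B$. This proves the claim.

First apply the claim with $\Gamma(y)$ equal to the set of all partners at $y$. Together with the last inequality of (6.1), it shows that $r(x)=\min_{u\in T_\lambda(x)}\|\mathcal R(x,u)\|$ satisfies
$$\frac{r(x)}{c\,\Theta}\le\operatorname{dist}(x,S_\lambda)\le\frac{r(x)}c.\tag{6.3}$$
So Corollary 3.2 holds with $\Theta$ in place of $\gamma$.

Next let $T$ and $T'$ agree on an $\eta$-net of $\partial B$, where $B=B(x_0,D)$, and let $(x,u)$ solve the $\lambda$-problem for $T$ with $x\in B$. Put $\Gamma=T'_\lambda+B(0,2L\eta)$ on $B$. Outside $B$, let $\Gamma$ consist of all partners of $(x,u)$ for $T_\lambda$. Its graph is closed, as in Lemma 3.3. The claim gives a point of $B$ whose residual for $T'_\lambda$ is at most $2\rho L\eta$. By (6.3),
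$$\operatorname{dist}(x_0,S'_\lambda)\le D+2\Theta\eta.$$

These are the only two properties of the class used for the upper bound in Theorem 4.1. That proof therefore applies with $\gamma$ replaced by $\Theta$. □

## 7 Concluding remarks

For admissible operators on a fixed convex set, the relative error of the scaled residual is within an absolute factor of the best that one evaluation allows. With $N$ evaluations it can be reduced by a factor of order $N^{1/(n-1)}$, and no more. Low rank improves the exponent when there are no constraints and no mixed terms. With arbitrary convex mixed terms, rank one already gives the worst exponent.

We have not determined the sharp dependence on $\kappa$ in Section 5, or on the parameters in Section 6. We also leave open the exponent for low-rank problems with constraints but no mixed term. Our upper bounds count evaluations only and say nothing about arithmetic cost.
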